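# A Short Proof that Histograms Are Privately Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Hardt and Schmidt showed that $t$-piece histograms over $[N]$ can be learned agnostically under $(\epsilon,\delta)$-differential privacy in nearly linear time, with a sample size that depends on $N$ only through a factor $2^{O(\log^* N)}$. Their proof combines a private algorithm for releasing a cumulative distribution function (CDF) with a non-private merging algorithm.

We give a short proof that needs neither. Our learner cuts the domain into pieces in one left-to-right sweep and reports a noisy count for each piece. Its only random operation is adding bounded noise to an integer, and the analysis imports only basic composition and the VC inequality. In the usual range $\epsilon\le 1$, $\beta\le 1/2$, where $\beta$ is the failure probability, we recover the full sample bound and, with unit-cost arithmetic, the full time bound. The agnostic approximation constant is 84.

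## 1 Introduction

A histogram with few pieces is a compact description of a distribution over a huge ordered domain. When the samples belong to individuals, publishing one raises a difficulty: the heights of the pieces are easy to protect with noise, but their endpoints also depend on the data. *How much machinery is needed to choose the endpoints privately?*

The main theorem of Diakonikolas, Hardt and Schmidt [1, Theorem 5] shows that the statistical cost is small. It gives an $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-agnostic learner for $t$-histograms over $[N]$ that uses

$$n=O\Big(\frac{t}{\alpha^2}\ln\frac1\beta+\frac{t}{\epsilon\alpha}\,2^{O(\log^*N)}\ln\frac1{\alpha\beta\epsilon\delta}\Big)\tag{1}$$

samples and time $\widetilde O(n)+O(n\log N)$. Its proof rests on three substantial components:

- the private interior point algorithm of Bun, Nissim, Stemmer and Vadhan [3];
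- their reduction from CDF release to interior points;
- the iterative merging algorithm of Acharya, Diakonikolas, Li and Schmidt [2].

**Our contributions.** We prove this theorem directly, for $\epsilon\le1$ and $\beta\le1/2$. One sweep replaces the second and third components. The first is replaced by a recursion that makes two noisy comparisons per level and is proved in full in Section 4. The argument uses no exponential mechanism, choosing mechanism, random pairing or tree of noisy counts.

Our sample bound is slightly better than (1), since $\alpha$, $\beta$ and $\epsilon$ disappear from the last logarithm. Also, the noise never causes a failure. If the sample is representative, then every execution is accurate.

**Technical overview.** We assign to each interval a *roughness*, which measures how far the sample is from uniform on it. Starting from the last cut, we privately find a point where the roughness is between $K$ and $2K$, for $K\approx\alpha n/t$, and cut there. Three observations make this work.

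First, roughness is superadditive. A round looks ahead only as far as roughness $2K$ and advances by at least $K$. Hence a data point affects at most two rounds, however many rounds there are.

Second, there is no need to merge down to $O(t)$ pieces. Each cut is paid for by a breakpoint of the best histogram, by its approximation error, or by sampling error. The error due to additional pieces therefore fits within the agnostic guarantee.

Third, locating a cut amounts to finding a point within a sorted list that shifts by at most one index when a data point is added. We recurse on the dyadic scales of nested intervals around the median of this list. Once a scale is known, rounding the median to that scale gives *exactly the same* answer on both inputs, so rounding needs no noise.

**Related Work.** Recursions with $\log^*N$ levels entered private learning with Beimel, Nissim and Stemmer [4]. The closest precursor of Section 4 is RecPrefix [3]. From it we take the ideas of recursing on the common prefix lengths of pairs and then choosing among a few points of a dyadic block. It pairs points at random and selects the block by a private mechanism. We pair them symmetrically, which makes that selection unnecessary.

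Our version of the interior point problem is essentially the generalized one of Bun, Dwork, Rothblum and Steinke [5], or the cumulatively private one of Cohen, Lyu, Nelson, Sarlós and Stemmer [7]. Bounds comparable to Proposition 1 appear there; our contribution is the short proof. For ordinary interior points, more involved algorithms [6, 7] improve the dependence on $\log^*N$. Substituting them in [1] leaves the other two components in place. The route through CDF release and merging is also used in recent work on local privacy [13].

Private left-to-right partitioning by counts is due to Dwork, Naor, Reingold and Rothblum [8]. Private partitioning into nearly uniform buckets appears in Li, Hay, Miklau and Wang [9]. Roughness is a penalized relative of excess mass [11] and of taut string methods [12]. Treating intervals that contain a breakpoint separately from the others is standard in histogram learning [2, 10].

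## 2 Preliminaries

**Notation and basic definitions.** Let $[N]=\{1,\dots,N\}$ with $N\ge2$. All intervals consist of integers; for example, $(a,b)=\{a+1,\dots,b-1\}$. For $f:[N]\to\mathbb R$ we write $f(I)=\sum_{x\in I}f(x)$, and abbreviate $f((a,b])$ to $f(a,b]$. A sample $S$ is identified with its vector of counts. We write $\log$ for the base-two logarithm.

Let $\mathcal H_t$ be the set of distributions on $[N]$ that are constant on each part of some partition into at most $t$ intervals. Put $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{opt}=\min_{g\in\mathcal H_t}d_{\rm TV}(p,g)$.

**Definition 1.** An *$(\alpha,\beta)$-agnostic learner* for $\mathcal H_t$ receives independent samples from an arbitrary distribution $p$ on $[N]$. With probability at least $1-\beta$, it returns a distribution $h$ with $d_{\rm TV}(h,p)\le C\cdot\mathrm{opt}+\alpha$, where $C$ is a universal constant.

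The output is represented by its pieces. Arithmetic operations, including rounding, and draws of the noise variable below take unit time.

**Differential Privacy.** Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in T]\le e^\epsilon\Pr[X'\in T]+\delta$ for all $T$, and likewise with $X,X'$ exchanged.

**Definition 2.** An algorithm is *$(\epsilon,\delta)$-differentially private* if its outputs on any two samples of size $n$ that differ in one entry are $(\epsilon,\delta)$-close.

Fix $\eta,\zeta\in(0,1)$, and write $X\approx_jX'$ for $(j\eta,j\zeta)$-closeness. This relation is preserved by post-processing. We also use *basic composition* [16, Appendix B]: suppose that $X\approx_iX'$, and that for every value $v$ possible for both, the laws of $Y$ given $X=v$ and of $Y'$ given $X'=v$ satisfy $\approx_j$. Then $(X,Y)\approx_{i+j}(X',Y')$. Values possible on only one side impose no condition, since the undefined conditional law can be chosen equal to the other one.

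Our noise is a discrete form of truncated Laplace noise [17]. Let $s=\lceil\eta^{-1}\ln(1/\zeta)\rceil$ and $k=2s+1$. Let $Z$ take the value $j\in[k]$ with probability proportional to $e^{-\eta|j-s-1|}$. Adjacent values have probabilities within a factor $e^\eta$, and each extreme value has probability at most $\zeta$. Therefore

$$v+Z\approx_1v'+Z\qquad\text{for integers with }|v-v'|\le1.\tag{2}$$

**Basic tools from probability.** We need one textbook fact, the VC inequality combined with the bounded differences inequality.

**Fact 1** ([15, Chapters 2–4]). *Let $\widehat p$ be the empirical distribution of $n$ independent samples from $p$, and let $\mathcal A$ be a set family of VC dimension at most $d$. With probability at least $1-\beta$,*
$$\sup_{A\in\mathcal A}|\widehat p(A)-p(A)|=O\Big(\sqrt{(d+\ln(1/\beta))/n}\Big).$$

## 3 A Differentially Private Histogram Learner

This section proves the following theorem, using one subroutine that is constructed in Section 4.

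**Theorem 1.** *Let $\alpha,\delta\in(0,1)$, $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$. There is an $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-agnostic learner for $\mathcal H_t$, with $C=84$, that uses*
$$n=O\Big(\frac{t+\ln(1/\beta)}{\alpha^2}+\frac{t}{\epsilon\alpha}\,L\,2^L\ln\frac{2L}\delta\Big)$$
*samples, where $L=\log^*N+O(1)$. It runs in time $O(n\log^2n+n\log N)$.*

Since $L2^L\ln(2L/\delta)\le2^{O(\log^*N)}\ln(2/\delta)$, this implies (1).

A *chain* is a nondecreasing sequence $x_1\le\dots\le x_m$ of integers. Two chains $x,x'$ *interlace* if $x_i\le x'_{i+1}$ and $x'_i\le x_{i+1}$ for all $i<m$. Define $L(M)=1$ for $M\le3$, and $L(M)=1+L(\lfloor\log M\rfloor+1)$ otherwise. Then $L(M)=\log^*M+O(1)$.

**Proposition 1.** *Let $L=L(M)$ and $m=(2k-1)(2^L-1)$. There is an algorithm* INTERIOR *that, given a chain of length $m$ in $[M]$, always returns an integer in $[x_1,x_m]$. Its outputs on interlacing chains satisfy $\approx_{2L}$. It reads $O(2^L)$ entries of the chain and uses $O(2^L\log M)$ further time.*

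**The algorithm.** Set
$$M=N+1,\qquad L=L(M),\qquad \eta=\frac{\epsilon}{10L},\qquad\zeta=\frac{\delta}{15L},\qquad K=\Big\lfloor\frac{\alpha n}{84t}\Big\rfloor .$$
We require $n\ge84tm/\alpha$, which accounts for the second term in Theorem 1. Thus $K\ge m\ge k\ge3$.

For an interval $I$ and a height $\theta\ge0$, define
$$F_\theta(I)=\max_{\mathcal J}\sum_{J\in\mathcal J}\Big(\big|S(J)-\theta|J|\big|-K\Big),$$
where $\mathcal J$ ranges over families of disjoint subintervals of $I$, including the empty family. The *roughness* of $I$ is
$$F(I)=\min_{\theta\in\Theta}F_\theta(I),\qquad \Theta=\{j2^{-e}: j,e\in\mathbb Z,\ 0\le j\le n,\ 0\le e\le\lceil\log N\rceil\}.$$
The grid $\Theta$ serves only to make the computation fast. Three properties are immediate from the definition.

- **(F1)** $F\ge0$, and $F(I)\ge F(I_1)+F(I_2)$ for disjoint subintervals $I_1,I_2$ of $I$. In particular, $F$ is monotone under inclusion.
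- **(F2)** Adding a point $u$ to $S$ changes $F(I)$ by at most 1, and not at all if $u\notin I$.
- **(F3)** If $F(I)<2K$, then some $\theta$ satisfies $|S(J)-\theta|J||<3K$ for every subinterval $J$ of $I$.

Let $\phi_i(a)$ be the least $b\in(a,N]$ with $F(a,b]\ge i$, or $N+1$ if there is none. Figure 1 gives the learner.

> **SWEEP**$(S)$
>
> 1. Set $a=0$. While $a<N$, perform the following *round*:
>    - Let $y=\text{INTERIOR}\big(\phi_{K+1}(a),\dots,\phi_{K+m}(a)\big)$, over the domain $[N+1]$.
>    - Create the piece $(a,y)$ if it is nonempty, and the piece $\{y\}$ if $y\le N$.
>    - Set $a=y$.
> 2. For each piece $I$, draw an independent copy $Z_I$ of $Z$, and set $H(x)=(S(I)+Z_I)/|I|$ for $x\in I$.
> 3. Return $h=H/\|H\|_1$.

*Figure 1: The private histogram learner.*

Every cut satisfies $\phi_K(a)\le y\le\phi_{2K}(a)$. So in every round,

$$F(a,y)<2K,\qquad\text{and}\qquad F(a,y]\ge K\ \text{ if }y\le N.\tag{3}$$

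**Privacy.** Say that a round starting at $a$ *sees* a position $u\in[N]$ if $a<u$ and $F(a,u)<2K$.

**Lemma 1.** *If a round sees $u$, then the sweep reaches or passes $u$ in that round or the next.*

*Proof.* Otherwise the two cuts satisfy $a<y<y'<u$. Then (F1) and (3) give $F(a,u)\ge F(a,y]+F(y,y']\ge2K$, a contradiction. ∎

**Lemma 2.** SWEEP *is $(\epsilon,\delta)$-differentially private.*

*Proof.* Hold $K$ and $\Theta$ fixed, and first compare a multiset $S$ with the multiset $S'$ obtained by adding a point $u$. Consider a round starting at a given $a$. By (F2), its chains under $S$ and $S'$ interlace, and whether it sees $u$ is the same under both.

If the round does not see $u$, the two chains are identical. Indeed, either $u\le a$, or $F(a,u)\ge2K$ and every entry of the chain is less than $u$. In both cases the chain is determined by intervals that avoid $u$.

Split the sequence of cuts into three stages.

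1. The rounds before the first one that sees $u$ have the same law under $S$ and $S'$.
2. Given these, the next two rounds (or one, if the sweep ends) satisfy $\approx_{4L}$, by Proposition 1 and composition.
3. By Lemma 1, all later rounds start at $a\ge u$, so they again have the same conditional law.

Given the pieces, only one count in Step 2 differs, and (2) applies to it. The outputs therefore satisfy $\approx_{4L+1}$, so they are $(\epsilon/2,\delta/3)$-close.

Replacing an entry is a deletion followed by an insertion. Applying the bound twice gives closeness with parameters $\epsilon$ and $(1+e^{\epsilon/2})\delta/3\le\delta$. ∎

**Accuracy.** Call $S$ *representative* if

$$\sum_{J\in\mathcal J}|S(J)-np(J)|\le tK\quad\text{for every family $\mathcal J$ of at most $t$ disjoint intervals.}\tag{4}$$

**Lemma 3.** *If $S$ is representative, every execution of* SWEEP *satisfies $d_{\rm TV}(h,p)\le84\,\mathrm{opt}+\alpha$.*

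*Proof.* Let $g\in\mathcal H_t$ attain $\mathrm{opt}$. Obtain $G$ by rounding each value of $ng$ down to $\Theta$. Then $G$ has at most $t$ pieces. For a value $v\in[0,n]$, taking the largest admissible $e$ with $v2^e\le n$ shows that the rounding error is at most $2v/n+1/N$. Summing over the domain gives $\|G-np\|_1\le2n\,\mathrm{opt}+3$. Put
$$E=tK+2n\,\mathrm{opt}+3.$$
Any family $\mathcal J$ of disjoint intervals splits into at most $|\mathcal J|/t+1$ groups of size at most $t$. Applying (4) to each group gives

$$\sum_{J\in\mathcal J}\big(|S(J)-G(J)|-K\big)\le E.\tag{5}$$

*There are few rounds.* Let $R$ be their number. At most one round has $y=N+1$, and $G$ is nonconstant on at most $t-1$ of the other intervals $(a,y]$. On each remaining interval $G$ equals some $\theta\in\Theta$, and $F_\theta(a,y]\ge K$ by (3). Apply (5) to the union of the families that attain these values of $F_\theta$. This gives $(R-t)K\le E$, and hence $RK\le2E$.

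*$H$ is close to $S$ within each piece.* Let $J$ be a subinterval of a piece $I$. We claim that

$$|H(J)-S(J)|\le7K.\tag{6}$$

For a singleton piece this follows from $Z_I\le K$. Any other piece has $F(I)<2K$ by (3). With $\theta$ from (F3), we have $|S(J)-\theta|J||\le3K$ and
$$\big|H(J)-\theta|J|\big|=\frac{|J|}{|I|}\,\big|S(I)+Z_I-\theta|I|\big|\le4K,$$
which proves (6).

*$H$ is close to $G$.* Let $\mathcal J$ be the common refinement of the partitions underlying $H$ and $G$. Then $K|\mathcal J|\le K(2R+t)\le5E$. Both functions are constant on each $J\in\mathcal J$, so (5) and (6) give
$$\|H-G\|_1=\sum_{J\in\mathcal J}|H(J)-G(J)|\le E+8K|\mathcal J|\le41E.$$

Thus $\|H-np\|_1\le42E$. Normalizing at most doubles this error, because $\|nh-H\|_1=|n-\|H\|_1|\le\|H-np\|_1$. We conclude that
$$d_{\rm TV}(h,p)\le\frac{42E}n\le84\,\mathrm{opt}+\frac{84tK}n\le84\,\mathrm{opt}+\alpha.\qquad∎$$

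The running time comes from a linear scan and a binary search over $\Theta$. The details are in Appendix A.

**Lemma 4.** SWEEP *can be implemented in time $O(n\log^2n+n\log N)$.*

*Proof of Theorem 1.* Let $\mathcal A$ be the family of unions of at most $t$ intervals. Its VC dimension is at most $2t$. Separating the terms of (4) by sign bounds their sum by $2n\sup_{A\in\mathcal A}|\widehat p(A)-p(A)|$. Since $tK\ge\alpha n/168$, Fact 1 shows that $S$ is representative with probability at least $1-\beta$ once $n$ exceeds a suitable constant times $(t+\ln(1/\beta))/\alpha^2$. Lemmas 2–4 complete the proof. ∎

## 4 A Rounding Rule for Private Interior Points

We now prove Proposition 1. For an interval $[u,v]\subseteq[M]$, let its *scale* $\nu[u,v]$ be the least $z\ge1$ such that $[u,v]$ contains no multiple of $2^z$. The scale is monotone under inclusion and lies in $[M']$, where $M'=\lfloor\log M\rfloor+1$.

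Let $o=(m+1)/2$ be the middle index of the chain. For $M>3$, let $m'=(2k-1)(2^{L-1}-1)$ be the chain length required for $[M']$. Then $o-m'=k$ and $o+m'=m+1-k$. Figure 2 gives the algorithm.

> **INTERIOR**$(x_1,\dots,x_m)$, over the domain $[M]$
>
> 1. If $M\le3$, set $(l,c,r)=(1,2,3)$. Otherwise:
>    - Let $z_i=\nu[x_{o-i},x_{o+i}]$ for $i=1,\dots,m'$.
>    - Let $z=\text{INTERIOR}(z_1,\dots,z_{m'})$, over the domain $[M']$.
>    - Set $l=2^z\lfloor x_o/2^z\rfloor$, $\ c=l+2^{z-1}$ and $r=l+2^z$.
> 2. Draw independent copies $Z,Z'$ of the noise. If $x_Z\le l$, return $l$. Otherwise, if $x_{m+1-Z'}\ge r$, return $r$. Otherwise, return $c$.

*Figure 2: The rounding rule.*

*Proof of Proposition 1.* We use induction on $L$. The intervals $[x_{o-i},x_{o+i}]$ are nested, so $(z_i)$ is a chain. By induction, $z_1\le z\le z_{m'}$ always holds.

*Correctness.* We claim that after Step 1,

$$l\le x_o\le r,\qquad\text{and}\qquad[x_k,x_{m+1-k}]\text{ contains one of }l,c,r.\tag{7}$$

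This is clear for $M\le3$. For $M>3$, the first part holds by construction. Since $z\le z_{m'}$, the interval $[x_k,x_{m+1-k}]$ contains a multiple of $2^{z-1}$. If this multiple lies in $[l,r]$, it is one of $l,c,r$. If not, the interval contains $l$ or $r$, because it also contains $x_o$. This proves (7).

If Step 2 returns $l$, then $x_1\le x_Z\le l\le x_o$. If it returns $r$, then $x_o\le r\le x_m$. If it returns $c$, then both comparisons failed. As $Z,Z'\le k$, this means $l<x_k$ and $x_{m+1-k}<r$, so (7) forces $c\in[x_k,x_{m+1-k}]$. In all cases the output lies in $[x_1,x_m]$.

*Privacy.* Let $x,x'$ interlace, and suppose first that $M>3$. For $i<m'$ we have
$$[x_{o-i},x_{o+i}]\subseteq[x'_{o-i-1},x'_{o+i+1}],$$
and the same with $x,x'$ exchanged. So the two chains of scales interlace, and by induction the two values of $z$ satisfy $\approx_{2L-2}$.

Fix a value of $z$ that is possible for both inputs. Since $z\ge z_1$, the interval $[x_{o-1},x_{o+1}]$ contains no multiple of $2^z$. It contains both $x_o$ and $x'_o$. Therefore *both inputs produce the same triple $(l,c,r)$*. For $M\le3$ the triple is fixed to begin with.

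The comparison $x_Z\le l$ is equivalent to $Z\le\#\{i:x_i\le l\}$. Interlacing changes this count by at most 1, so by (2) the outcomes satisfy $\approx_1$. The second comparison is symmetric. Composition gives $\approx_{2L}$.

*Time.* Each level reads three entries of its own chain, and we compute these on demand. An entry at recursion depth $j$ needs $2^j$ entries of the original chain and fewer than $2^j$ evaluations of $\nu$. Each evaluation takes $O(\log M)$ time. Summing over $j<L$ gives the stated bounds. ∎

**Limitations and future work.** We have not optimized the constant 84, which is larger than the constant of the merging algorithm [2]. Our hypothesis has $O(t+t\cdot\mathrm{opt}/\alpha)$ pieces on a representative sample, whereas merging returns $O(t)$. The theorem of [1] specifies neither quantity. We do not treat the extension to piecewise polynomials that [1] mentions after introducing its reduction. Nor do we claim that the dependence on $N$ is necessary: a recent generic learner [14] has a sample bound independent of the domain size, at a higher polynomial cost in the other parameters.

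## A Omitted Proof from Section 3

*Proof of Lemma 4.* Sort the sample. List $\Theta$ in increasing order in time $O(n\log N)$: take all $j$ for the largest $e$, and then $n/2<j\le n$ for each smaller $e$ in turn.

We compute $\phi_i(a)$ only when INTERIOR asks for it. Let $\phi^\theta$ be defined like $\phi_i(a)$, with $F_\theta$ in place of $F$. Each $F_\theta(a,b]$ is nondecreasing in $b$, so $\phi_i(a)=\max_{\theta\in\Theta}\phi^\theta$.

*A single height.* Scan $b$ upward from $a$, maintaining
$$V=F_\theta(a,b],\qquad V_\pm=\max_{a\le c\le b}\big\{F_\theta(a,c]\pm\big(S(c,b]-\theta(b-c)\big)\big\}.$$
All three values start at 0, and the definitions give $V\le V_\pm\le V+K$. On moving to position $b$, put $d=S(\{b\})-\theta$. An optimal family either avoids $b$ or has an interval ending at $b$, so the update is
$$V\leftarrow\max\{V,\ V_++d-K,\ V_--d-K\},\qquad\text{then}\qquad V_\pm\leftarrow\max\{V_\pm\pm d,\ V\}.$$
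By induction on $\ell$, a stretch of $\ell$ positions without samples has the combined effect
$$V_-\leftarrow V_-+\theta\ell,\qquad V\leftarrow\max\{V,\ V_--K\},\qquad V_+\leftarrow\max\{V_+-\theta\ell,\ V\},$$
in this order. If $V$ reaches $i$ inside such a stretch, one division locates the position. Hence we can compute $F_\theta(a,b]$ in time $O(1+S(a,b])$, and $\phi^\theta$ in time $O(1+S(a,\phi^\theta])$.

*All heights.* We use binary search on $\Theta$. Let $\theta<\theta^+$ be the two middle remaining candidates. Compute and record $b=\phi^\theta$, and stop if $b=N+1$.

Otherwise $F_\theta(a,b]\ge i$. The map $\theta'\mapsto F_{\theta'}(a,b]$ is convex, being a maximum of convex functions. If $F_{\theta^+}(a,b]\ge F_\theta(a,b]$, then every $\theta'\ge\theta^+$ has $\phi^{\theta'}\le b$. If not, the same holds for every $\theta'\le\theta$. Either way, we discard half of the candidates.

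When one candidate remains, compute and record its value too. The largest recorded value is $\phi_i(a)$. For $i\le2K$, the search takes time
$$O\big((1+S(a,\phi_{2K}(a)])\log|\Theta|\big).$$

*All rounds.* A position $u\in[N]$ lies in $(a,\phi_{2K}(a)]$ exactly when the round sees $u$. By Lemma 1, the counts $S(a,\phi_{2K}(a)]$ therefore sum to at most $2n$ over all rounds. Also $F(I)\le F_0(I)\le S(I)$, so (3) bounds the number of rounds by $n/K+1=O(n/2^L)$.

By Proposition 1, the total time is
$$O\big(n\log N+n\,2^L\log(n\log N)\big).$$
Finally, $2^L\log n\le4^L+\log^2n$, and both $4^L$ and $2^L\log\log N$ are $O(\log N)$. The total is thus $O(n\log^2n+n\log N)$. ∎
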